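\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}[1]{\mathcal{C}_{#1}}
\newcommand{\MC}{\mathit{MC}_{8}}
\newcommand{\Omin}{\mathit{Omin}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\und}{\mathbin{\&}}
\newcommand{\non}{{\sim}}
\newenvironment{proofsketch}{\noindent\emph{Proof sketch.} }{\hfill\qed\par\vspace{1ex}}

\begin{document}

\title{Partial Orthomodularity of Cones: A Short Proof in the Plane and a Counterexample in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Partial Orthomodularity of Cones}
\institute{}
\maketitle

\begin{abstract}
Closed convex cones, with polarity as negation, serve as geometric models of concepts in knowledge representation. The main theorem of \emph{Orthologics for Cones} by Leemhuis, \"Oz\c{c}ep and Wolter asserts that the closed convex cones of every $\R^n$ fulfil a partial orthomodularity rule (pOM). This statement is false: we give a polyhedral counterexample for every $n\geq 3$. For $n\leq 2$ we give a short proof from a single linear dependence. We also show that no new axiom can replace (pOM) in all dimensions, because a sequent holds for the cones of every $\R^n$ iff it is derivable in minimal orthologic.
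\end{abstract}

\section{Introduction}

Several approaches to knowledge representation and reasoning interpret propositions by geometric objects. Conceptual spaces use convex regions \cite{gaerdenfors}, quantum logic uses closed subspaces \cite{bvn}, and cone embeddings of ontologies use closed convex cones, with the polar cone as negation \cite{ijcai,amai}. Symbolic reasoning about such objects presupposes that we know which inferences the geometry supports.

For cones, Leemhuis, \"Oz\c{c}ep and Wolter \cite{low} proposed to extend minimal orthologic by a weakening of orthomodularity called (pOM). Their main theorem \cite[Thm.~1]{low} asserts that, for every $n$, this rule holds in all subortholattices of the ortholattice $\Cn{n}$ of closed convex cones in $\R^n$. Our aim was a simpler proof of that theorem. \emph{At full strength there can be no proof, because the theorem is false for every $n\geq3$.} We therefore determine what is true and prove that instead.

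Our first contribution is the exact range of the theorem: a counterexample for $n\geq3$ and a short proof for $n\leq 2$. The proof needs no comparison of angles, no extremal vector and no case distinction. The second is a direct proof, without free lattices, of the forbidden-subalgebra theorem \cite[Thm.~2]{low}, which is correct as stated. The third is that minimal orthologic is complete for cones when the dimension is unrestricted. So the main theorem cannot be repaired by any other rule that yields new sequents. No proof below relies on a result of \cite{low}.

The planar statement itself is not new. Later work of the same authors \cite{wollic} is described in \cite{mcdonald} as covering the cones of $\R$ and $\R^2$. We could not consult \cite{wollic}. Hence we cannot compare our planar proof with theirs, and we claim no priority for the failure in higher dimensions.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} presents the counterexample and states the theorems. Related work and conclusions follow in Sects.~\ref{sec:related} and~\ref{sec:conclusion}. The appendix contains full proofs. It also shows that the representation theorem \cite[Thm.~3]{low} fails for the frames defined there.

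\section{Preliminaries}\label{sec:prelim}

We collect the standard facts on lattices, cones and orthologics that we use.

\subsection{Lattices}

An \emph{ortholattice} is a bounded lattice with an order-reversing map $a\mapsto a^\bot$ such that $a^{\bot\bot}=a$ and $a\wedge a^\bot=0$. De Morgan's laws follow, and so does $a\vee a^\bot=1$. It is \emph{orthomodular} iff $b\leq a$ implies $a\wedge(a^\bot\vee b)=b$.

The ortholattice $\MC$ of \cite{low} consists of $0$, $1$ and eight further elements $a,b,c,d,a^\bot,b^\bot,c^\bot,d^\bot$, whose order is generated by
\begin{equation}\label{eq:mc}
b<d<a,c,\qquad a^\bot,c^\bot<d^\bot<b^\bot,\qquad a^\bot<c,\qquad c^\bot<a .
\end{equation}

\subsection{Cones}

A \emph{convex cone} is a nonempty subset of $\R^n$ that is closed under nonnegative linear combinations. Its \emph{polar} is
\[
a^\circ=\{x\in\R^n\mid \ip{x}{y}\leq0\text{ for all }y\in a\}.
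\]
Closed convex cones satisfy $a^{\circ\circ}=a$ \cite[Thm.~14.1]{rockafellar}. Ordered by inclusion, they thus form an ortholattice $\Cn{n}$. The meet is $a\cap b$, the join $a\vee b$ is the closure of $a+b$, and the orthocomplement is $a^\circ$.

By the Minkowski--Weyl theorem \cite[Thm.~19.1]{rockafellar}, a convex cone is finitely generated iff it is the solution set of finitely many inequalities $\ip{x}{y_i}\leq 0$. Such cones are called \emph{polyhedral}. They are closed, and their sums, intersections and polars are polyhedral. So for polyhedral cones
\begin{equation}\label{eq:poly}
a\vee b=a+b\qquad\text{and}\qquad(a\cap b)^\circ=a^\circ+b^\circ .
\end{equation}
For $n\leq2$ every member of $\Cn{n}$ is polyhedral: it is the origin, a ray, a line, a sector of angle at most $\pi$, or the plane.

\subsection{Orthologics}

Formulae are built from proposition symbols with $\und$, $\vee$ and $\non$. \emph{Minimal orthologic} $\Omin$ \cite{goldblatt} derives sequents $A\vdash B$ from the axioms
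\begin{gather*}
A\vdash A,\qquad A\und B\vdash A,\qquad A\und B\vdash B,\qquad A\und\non A\vdash B,\\
A\dashv\vdash\non\non A,\qquad A\vee B\dashv\vdash\non(\non A\und\non B).
\end{gather*}
Its rules are transitivity, contraposition, and the passage from $A\vdash B$ and $A\vdash C$ to $A\vdash B\und C$. An \emph{orthologic} is an extension of $\Omin$ by axioms or rules.

The calculus $\Omin$ is sound for all ortholattices. The classes $[A]$ of interderivable formulae form an ortholattice, the \emph{Lindenbaum--Tarski algebra}, in which $[A]\leq[B]$ iff $A\vdash B$ is derivable.

A \emph{cone model} $\I$ in $\R^n$ assigns a member of $\Cn{n}$ to each proposition symbol. The value $A^\I$ of a formula is computed by meet, join and polarity. A sequent $A\vdash B$ \emph{holds} in $\I$ iff $A^\I\subseteq B^\I$.

\section{The Logic of Cones}\label{sec:main}

An ortholattice \emph{fulfils} (pOM) iff, for all elements $a,b,c$, the three premises below imply the conclusion:
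\[
\begin{array}{l@{\qquad}l}
\text{(PM1)} & b\leq a\\
\text{(PM2)} & a^\bot\vee b\leq c\\
\text{(PM3)} & b\vee c^\bot=(a\wedge c)\vee c^\bot\\ \hline
\text{(C)} & a\wedge(a^\bot\vee b)\leq b .
\end{array}
\]
This is the rule of \cite[Fig.~4]{low} in lattice notation. We first refute it for cones and then turn to the positive results.

\subsection{A Cone Counterexample for (pOM)}\label{sec:counter}

Let $n\geq3$, let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and put
\[
a=\{x\mid x_1\leq0\},\quad c=\{x\mid x_2\leq0\},\quad
b=\{x\in a\cap c\mid x_1+x_2+x_3\leq0\}.
\]
Then $a^\circ=\R_{\geq0}\,e_1$ and $c^\circ=\R_{\geq0}\,e_2$. Both $a^\circ$ and $b$ lie in $c$. Conversely, if $x\in c$, then $x-te_1\in b$ for all large $t$. The same holds with the first two coordinates exchanged, so
\[
a^\circ+b=c\qquad\text{and}\qquad c^\circ+b=a .
\]
Now (PM1) holds by definition, (PM2) is the first equation, and (PM3) follows from $a=b\vee c^\circ\subseteq(a\cap c)\vee c^\circ\subseteq a$. But (C) fails:
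\[
e_3\in a\cap c=a\cap(a^\circ\vee b),\qquad e_3\notin b .
\]
All these cones are polyhedral, so the failure does not depend on whether joins are defined with a topological closure.

The example also locates the error in \cite[App.~A.1]{low}. The decomposition $x=e_3=e_1+x_b$ with $x_b=e_3-e_1\in b$ falls under Case~I there. That case claims $\ip{x_b}{v}>\ip{x}{v}$ for $v\in c^\circ$ and infers $x\notin b\vee c^\circ$. Here both products are $0$. Moreover, $x=(e_3-e_2)+e_2$ does lie in $b\vee c^\circ$, by way of a different vector of $b$.

\subsection{The Scope of Partial Orthomodularity}

The counterexample uses three dimensions, and fewer do not suffice.

\begin{theorem}\label{thm:range}
If $n\leq2$, then every subortholattice of $\Cn{n}$ fulfils \textup{(pOM)}. If $n\geq3$, then $\Cn{n}$ does not fulfil \textup{(pOM)}.
\end{theorem}
\begin{proofsketch}
For $x$ in the left-hand side of (C), the premises give $u,v$ with $x-u,x-v\in b$ such that $x,u,v$ have pairwise nonpositive products. In the plane such vectors have a linear dependence with nonnegative coefficients. This dependence writes $x$ as a nonnegative combination of $x-u$ and $x-v$. See App.~\ref{app:range}.
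\end{proofsketch}

The symmetry between $a$ and $c$ in the counterexample is no accident. Every failure of (pOM) can be made symmetric.

\begin{lemma}\label{lem:sym}
An ortholattice fulfils \textup{(pOM)} iff it fulfils
\begin{equation}\tag{S}
\text{if }\ a^\bot\vee b=c\ \text{ and }\ c^\bot\vee b=a,\ \text{ then }\ a\wedge c=b .
\end{equation}
\end{lemma}

After eliminating $c$, rule (S) says that $a=b\vee(a\wedge b^\bot)$ implies $b=a\wedge(a^\bot\vee b)$. This is the later two-variable definition of partial orthomodularity \cite[Def.~2.1]{mcdonald}, attributed there to \cite{wollic}. So Theorem~\ref{thm:range} applies to that version too. The lemma also leads directly to the forbidden-subalgebra theorem.

\begin{theorem}[{\cite[Thm.~2]{low}}]\label{thm:forbidden}
An ortholattice fulfils \textup{(pOM)} iff it has no subortholattice isomorphic to $\MC$.
\end{theorem}
\begin{proofsketch}
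A failure of (S) determines all meets among $a,b,c$, $d=a\wedge c$ and their orthocomplements. Any coincidence between these elements would force $b=d$. See App.~\ref{app:forbidden}.
\end{proofsketch}

In particular, $\MC$ embeds into $\Cn{n}$ exactly when $n\geq3$.

\subsection{Cones of Unrestricted Dimension}

One might hope that some weaker axiom holds in all dimensions and still goes beyond minimal orthologic. There is none.

\begin{theorem}\label{thm:complete}
Let $A$ and $B$ together contain $m$ occurrences of binary connectives, and let $n\geq m+2$. Then $A\vdash B$ is derivable in $\Omin$ iff it holds in all cone models in $\R^n$. It suffices to consider models with polyhedral cones.
\end{theorem}
\begin{proofsketch}
For an underivable sequent, start with two vectors at an acute angle, one intended for $A$ and one for $\non B$. Whenever a vector is intended for a disjunction, split it into two summands, one for each disjunct. One new dimension lets us do this while respecting intersections and polarity. See App.~\ref{app:complete}.
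\end{proofsketch}

Consequently, if all sequents derivable in an orthologic hold in all cone models of all dimensions, then that orthologic derives exactly the sequents of $\Omin$.

\section{Related Work}\label{sec:related}

The rule (pOM), the ortholattice $\MC$ and the statement of Theorem~\ref{thm:forbidden} are due to \cite{low}. The same authors apply cone models to multi-label learning in \cite{amai} and return to partial orthomodularity in \cite{wollic}. We know the former only from its abstract, and the latter only through McDonald \cite{mcdonald}, who extends its representation results to a topological duality. McDonald names only the cones of $\R$ and $\R^2$ as examples, which suggests that the restriction on the dimension was already noticed in \cite{wollic}. Lemma~\ref{lem:sym} may be known from there as well.

The passage to absolute values in our planar proof is a classical device from the theory of reflection groups \cite[Ch.~V, \S3.5]{bourbaki}.

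Adding witnesses for joins one at a time is the method of the lattice representation theorems of Whitman \cite{whitman} and J\'onsson \cite{jonsson}. The closest precedent for Theorem~\ref{thm:complete} that we know is by Wehrung and Semenova \cite{ws}. They use trees of join covers to embed every lattice into the lattice of convex subsets of some vector space. Their setting has no inner product and no negation. What we add is a choice of the new vectors that respects polarity. Lattice identities of convex sets in a fixed dimension are studied by Bergman \cite{bergman}.

\section{Conclusion}\label{sec:conclusion}

Cones in the plane fulfil (pOM) because three vectors there are linearly dependent. From dimension three on the rule is unsound, and the sequents valid in all dimensions are just those of minimal orthologic.

We have not axiomatised $\Cn{n}$ for a fixed $n$. Nor have we determined which ortholattices embed into some $\Cn{n}$. In particular, Theorem~\ref{thm:complete} leaves room for implications between lattice identities that hold in every $\Cn{n}$ but not in every ortholattice. It only shows that they yield no new sequents.

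\appendix
\section{Proofs and Further Results}

\subsection{Proof of Theorem~\ref{thm:range}}\label{app:range}

Section~\ref{sec:counter} settles $n\geq3$. Let $n\leq2$, let $a,b,c\in\Cn{n}$ satisfy the premises, and let $x\in a\cap(a^\circ\vee b)$. Then $x\in a\cap c$ by (PM2), hence $x\in b\vee c^\circ$ by (PM3). By \eqref{eq:poly} there are $u\in a^\circ$ and $v\in c^\circ$ with $x-u\in b$ and $x-v\in b$. Since $x\in a\cap c$ and $u\in a^\circ\subseteq c$, the products $\ip{x}{u}$, $\ip{x}{v}$ and $\ip{u}{v}$ are all nonpositive.

As $n\leq2$, we have $\alpha x+\beta u+\gamma v=0$ for some $\alpha,\beta,\gamma$, not all zero. Expanding both sides term by term gives
\[
\bigl\|\,|\alpha|x+|\beta|u+|\gamma|v\,\bigr\|^2\leq\|\alpha x+\beta u+\gamma v\|^2=0,
\]
so we may assume $\alpha,\beta,\gamma\geq0$. Then
\[
(\alpha+\beta+\gamma)\,x=\beta(x-u)+\gamma(x-v)\in b ,
\]
and therefore $x\in b$. \qed

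\subsection{Proof of Lemma~\ref{lem:sym}}

Assume (pOM) and the premises of (S). Then (PM1) and (PM2) hold, and $a=b\vee c^\bot\leq(a\wedge c)\vee c^\bot\leq a$ gives (PM3). So $a\wedge c\leq b$. The reverse inequality is clear.

Now assume (S) and the premises of (pOM). Put
\[
c_1=a^\bot\vee b,\qquad a_1=c_1^\bot\vee b .
\]
From $c_1^\bot\leq a$ and (PM1) we get $a_1\leq a$. Together with $a_1^\bot\leq c_1$ this gives $c_1=a^\bot\vee b\leq a_1^\bot\vee b\leq c_1$. Thus (S) applies to $a_1,b,c_1$ and yields $a_1\wedge c_1=b$. By (PM2) we have $c_1\leq c$, so by (PM3)
\[
a\wedge c_1\leq a\wedge c\leq b\vee c^\bot\leq b\vee c_1^\bot=a_1 .
\]
Hence $a\wedge c_1\leq a_1\wedge c_1=b$, which is (C). \qed

\subsection{Proof of Theorem~\ref{thm:forbidden}}\label{app:forbidden}

By Lemma~\ref{lem:sym} we may work with (S). In $\MC$ we have $a^\bot\vee b=c$, $c^\bot\vee b=a$ and $a\wedge c=d\neq b$. So (S) fails in every ortholattice containing $\MC$.

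Conversely, let $a,b,c$ violate (S) in an ortholattice $L$, and put $d=a\wedge c$. Then $b<d$. Let $h\colon\MC\to L$ send each element to the one of the same name. The relations \eqref{eq:mc} hold in $L$ with $\leq$ in place of $<$, so $h$ preserves the order as well as orthocomplements.

By De Morgan's laws, the premises of (S) read $a\wedge b^\bot=c^\bot$ and $c\wedge b^\bot=a^\bot$. This determines the meets of all sixteen incomparable pairs of $\MC$, in the same way in $\MC$ and in $L$:
\begin{itemize}
\item $a\wedge c=d$ and $a\wedge a^\bot=c\wedge c^\bot=0$;
\item $a^\bot\wedge c^\bot=0$, because $a^\bot\leq c$;
\item $a\wedge d^\bot=a\wedge b^\bot=c^\bot$, because $c^\bot\leq d^\bot\leq b^\bot$, and likewise $c\wedge d^\bot=c\wedge b^\bot=a^\bot$;
\item $p\wedge q=0$ for $p\in\{b,d\}$ and $q\in\{a^\bot,b^\bot,c^\bot,d^\bot\}$, because $p\wedge q\leq d\wedge b^\bot=c\wedge c^\bot$.
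\end{itemize}
So $h$ preserves meets and is a homomorphism of ortholattices.

If $h(p)=h(q)$ with $p\neq q$, then $h$ is constant on $[p\wedge q,p\vee q]$ and so identifies a covering pair. Up to orthocomplementation and the exchange of $a$ and $c$, the covering pairs are $(b,d)$, $(0,b)$, $(c^\bot,a)$, $(a,1)$ and $(d,a)$. Each identification contradicts $b<d$ in $L$. This is trivial for the first pair. If $b=0$, then $a=c^\bot$, and $a=c^\bot$ gives $d=0$. If $a=1$, then $c=b$, so $d=b$. If $d=a$, then $c\geq a\vee a^\bot=1$, so $a=b$ and $d=b$. Hence $h$ is injective. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

Soundness holds because $\Cn{n}$ is an ortholattice. For completeness, let $L$ be the Lindenbaum--Tarski algebra of $\Omin$.

\begin{definition}
An \emph{approximation} $(V,K)$ consists of a finite-dimensional Euclidean space $V$ and a polyhedral cone $K(d)\subseteq V$ for each $d\in L$, such that for all $d,d'\in L$
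\[
\textup{(K1)}\ \ K(d\wedge d')=K(d)\cap K(d'),\qquad
\textup{(K2)}\ \ K(d^\bot)\subseteq K(d)^\circ .
\]
An \emph{extension} of $(V,K)$ is an approximation $(V',K')$ such that $V$ is a Euclidean subspace of $V'$ and $K(d)\subseteq K'(d)$ for all $d$.
\end{definition}

By (K1), the map $K$ is monotone. It need not preserve joins, but one new dimension repairs this for any given vector.

\begin{lemma}\label{lem:split}
Let $(V,K)$ be an approximation and $x\in K(b\vee c)$. Then there is an extension $(V',K')$ with $\dim V'\leq\dim V+1$ and $x\in K'(b)+K'(c)$.
\end{lemma}
\begin{proof}
If $b=0$ or $c=0$, take $(V,K)$ itself. So let $b,c\neq0$. By (K2), (K1) and \eqref{eq:poly}, with polars taken in $V$,
\[
x\in K(b^\bot\wedge c^\bot)^\circ=\bigl(K(b^\bot)\cap K(c^\bot)\bigr)^\circ=K(b^\bot)^\circ+K(c^\bot)^\circ .
\]
Write $x=y_0+z_0$ accordingly. Let $V'=V\oplus\R w$, where $w\neq0$ is orthogonal to $V$ and $\|w\|^2\geq\ip{y_0}{z_0}$. Put $y=y_0+w$ and $z=z_0-w$. Then, in $V'$,
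\begin{equation}\label{eq:yz}
x=y+z,\qquad y\in K(b^\bot)^\circ,\qquad z\in K(c^\bot)^\circ,\qquad\ip{y}{z}\leq0 .
\end{equation}
Let $K'(d)$ be the cone generated by $K(d)$, by $y$ if $b\leq d$, and by $z$ if $c\leq d$. It is polyhedral, and $x\in K'(b)+K'(c)$.

For (K2) we check that each generator of $K'(d)$ has a nonpositive product with each generator of $K'(d^\bot)$. For two old vectors this is (K2) for $K$. If $y$ is added to $K(d)$, then $K(d^\bot)\subseteq K(b^\bot)$, so \eqref{eq:yz} covers its products with $K(d^\bot)$ and with $z$. The vector $y$ is not also added to $K(d^\bot)$, since $b\neq0$. The remaining cases follow by exchanging $d$ with $d^\bot$ or $(y,b)$ with $(z,c)$.

For (K1), note that every vector of $V'$ has the form $v+ty$ or $v+tz$ with $v\in V$ and $t\geq0$. By symmetry we consider the first form. We claim that
\begin{equation}\label{eq:member}
v+ty\in K'(d)\quad\text{iff}\quad v\in K(d)\ \text{ and }\ (t=0\text{ or }b\leq d).
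\end{equation}
The direction from right to left is clear. For the other, let $v+ty=k+\lambda y+\mu z$ with $k\in K(d)$ and $\lambda,\mu\geq0$, where $\lambda>0$ only if $b\leq d$, and $\mu>0$ only if $c\leq d$. Comparing the coefficients of $w$ gives $\lambda=t+\mu$, hence $v=k+\mu x$. If $\mu>0$, then also $\lambda>0$, so $b\vee c\leq d$ and $x\in K(d)$. Thus $v\in K(d)$ in any case. If $t>0$, then $\lambda>0$, so $b\leq d$. This proves \eqref{eq:member}.

The right-hand side of \eqref{eq:member} holds for $d\wedge d'$ iff it holds for both $d$ and $d'$. This is (K1) for $K'$. \qed
\end{proof}

Each approximation $(V,K)$ defines a cone model in $V$ by $P\mapsto K([P])$. Say that $(V,K)$ \emph{secures} a vector $x\in V$ for a formula $F$ iff $x\in F^\I$ for the model $\I$ of every extension of $(V,K)$. This property passes to extensions. A formula is in \emph{negation normal form} iff $\non$ is applied only to proposition symbols.

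\begin{lemma}\label{lem:secure}
Let $F$ be in negation normal form with $k$ binary connectives, let $(V,K)$ be an approximation, and let $x\in K([F])$. Then some extension of dimension at most $\dim V+k$ secures $x$ for $F$.
\end{lemma}
\begin{proof}
We use induction on $F$. If $F=P$, then $x\in K'([P])$ in every extension $(V',K')$. If $F=\non P$, then $x\in K'([P]^\bot)\subseteq K'([P])^\circ$ in every extension.

If $F=G\und H$, then $x\in K([G])\cap K([H])$. Extend to secure $x$ for $G$, and extend again to secure $x$ for $H$.

If $F=G\vee H$, Lemma~\ref{lem:split} gives an extension with $x=y+z$, $y\in K'([G])$ and $z\in K'([H])$. Extend to secure $y$ for $G$, and again to secure $z$ for $H$. In the model of every further extension, $x\in G^\I+H^\I\subseteq F^\I$. Only this case adds a dimension, and it adds at most one. \qed
\end{proof}

Now suppose that $A\vdash B$ is not derivable. Put $a=[A]$ and $b=[\non B]$. Then $a\not\leq b^\bot$, and in particular $a,b\neq0$. In $\R^2$ take $x=(1,0)$ and $y=(1,1)$. Let $K(d)$ be the cone generated by $0$, by $x$ if $a\leq d$, and by $y$ if $b\leq d$. Condition (K1) holds since $x$ and $y$ are linearly independent. Condition (K2) holds since one of $K(d)$ and $K(d^\bot)$ is always $\{0\}$: otherwise $a=0$, $b=0$ or $a\leq b^\bot$.

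By De Morgan's laws and double negation, $A$ and $\non B$ are interderivable with formulae in negation normal form that together have $m$ binary connectives. Two applications of Lemma~\ref{lem:secure} give an extension of dimension at most $m+2$ that secures $x$ for $A$ and $y$ for $\non B$. Enlarging the space to dimension $n$, with the same cones, is a further extension. Its model $\I$ is polyhedral and satisfies $x\in A^\I$ and $y\in(B^\I)^\circ$. Since $\ip{x}{y}=1>0$, we have $x\notin B^\I$. So $A\vdash B$ does not hold in $\I$. \qed

\subsection{On the Representation by c-Frames}

Theorem~3 of \cite{low} asserts that $\Omin+\text{(pOM)}$ is sound and complete for \emph{c-frames}. We recall their definition \cite[Def.~1]{low}. Let $\bot$ be an irreflexive symmetric relation on a set $X$, and put $Y^*=\{x\mid x\mathrel{\bot}y\text{ for all }y\in Y\}$. Let $\xi$ be a family of sets $Y=Y^{**}$ that is closed under $\cap$ and ${}^*$. Then $(X,\bot,\xi)$ is a c-frame iff, for all $a,b,c\in\xi$, the inclusions
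\begin{equation}\label{eq:cframe}
b\subseteq a,\quad c^*\subseteq a\cap b^*,\quad b^*\cap c\subseteq(a\cap c)^*,\quad(a\cap c)^*\cap c\subseteq b^*
\end{equation}
imply that $b$ is $\bot$-closed in $a\cap c$. The latter requires that each $x\in(a\cap c)\setminus b$ be non-orthogonal to some $y\in a\cap c\cap b^*$. Models interpret proposition symbols in $\xi$, conjunction by $\cap$, negation by ${}^*$, and disjunction by De Morgan's law. With this definition completeness fails.

\begin{proposition}
The orthomodular sequent $P\und(\non P\vee(P\und Q))\vdash Q$ holds in all models on c-frames in the sense of \cite{low}, but it is not derivable in $\Omin+\textup{(pOM)}$.
\end{proposition}
\begin{proof}
In such a model put $p=P^\I$, $b=p\cap Q^\I$ and $a=X=(p\cap p^*)^*$. The left-hand side of the sequent has the value $c=p\cap(p\cap b^*)^*$. Since $b\subseteq c$ and $c\cap b^*=\emptyset$, all inclusions \eqref{eq:cframe} hold. So $b$ is $\bot$-closed in $c$. As $c\cap b^*$ is empty, this forces $c=b\subseteq Q^\I$.

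On the other hand, $\Omin+\text{(pOM)}$ is sound for $\Cn{2}$ by Theorem~\ref{thm:range}. Interpret $P$ by $\R_{\geq0}^2$ and $Q$ by the ray through $(1,1)$. Then $\non P\vee(P\und Q)$ denotes $\R^2$, and the sequent fails. \qed
\end{proof}

The c-frames of \cite[Def.~2.2]{mcdonald} are defined by a different condition, and this proposition does not concern them.

\end{document}
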